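\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tdist}{\widetilde{dist}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\allowdisplaybreaks

\title{Differentially Private Shortest Path Distances:\\ Lower Bounds Beyond Linear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

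\maketitle

\begin{abstract}
We prove new lower bounds for releasing the distances of a graph with public topology and private edge weights under differential privacy (DP). Earlier lower bounds encode linear queries along fixed paths. On paths with $t$ edges this method cannot give more than $\tilde{O}(\sqrt{t}/\eps)$, whereas adding noise to every edge incurs error $\tilde{O}(t/\eps)$. We show that the larger exponent is the right one for pure DP: for every $\eta>0$, error $t^{1-\eta}/\eps$ is necessary on undirected graphs of size $\mathrm{poly}(t)$ in which all shortest paths have at most $t$ edges.

We also give the first polynomial lower bounds that survive multiplicative approximation. Ghazi, Kumar, Manurangsi and Nelson asked, for undirected graphs on $n$ vertices, whether such an approximation brings the additive error down to $n^{o(1)}$. For directed graphs it does not, however large the approximation factor is. Additive error $n^{\Omega(1)}/\eps$ is necessary under $\eps$-DP for every $\eps\le 1$, and under $(\eps,\delta)$-DP when $\eps\le n^{-\Omega(1)}$ and $\delta\le\eps^2$.

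All three results come from one recursive construction, in which shortest paths decode a code of constant rate at every level.
\end{abstract}

\section{Introduction}

Travel times on a road network are a standard example of data in which the graph is public and the edge weights are sensitive. Sealfon~\cite{Sea16} modeled this situation using differential privacy (DP)~\cite{DMNS06}. An $n$-vertex graph $(V,E)$ is fixed, the input is a weight vector $\bw\in\R_{\ge0}^E$, and inputs $\bw,\bw'$ are neighbors when $\|\bw-\bw'\|_1\le1$. The \emph{all-pairs shortest path distances (APSD)} problem asks for an estimate $\tdist(u,v)$ of every finite distance $\dist(u,v)$. Following~\cite{GKMN22}, the estimates are \emph{$(\gamma,\alpha)$-accurate} if
\[
\dist(u,v)-\alpha\le\tdist(u,v)\le\gamma\cdot\dist(u,v)+\alpha
\]
for all such pairs, and \emph{$\alpha$-accurate} if this holds with $\gamma=1$. In the \emph{$t$-hop distance} problem, $\dist$ is replaced by $\dist^{\le t}$, the least weight of a path with at most $t$ edges.

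Ghazi, Kumar, Manurangsi and Nelson~\cite{GKMN22} obtained sublinear error for APSD by combining two primitives (see also~\cite{CGK23,FLL22}). One releases the distances among a random sample of vertices. The other, \emph{input perturbation}, adds Laplace noise to each edge and yields all $t$-hop distances with error $O(t\log n/\eps)$. The first primitive has since been improved considerably~\cite{FLZ26,TE26}. The second is still the one from~\cite{Sea16}.

There is an evident reason to hope for better. Along a \emph{fixed} path with $t$ edges the noise cancels, and its sum is $\tilde{O}(\sqrt t/\eps)$.\footnote{The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$ and, for approximate DP, in $1/\delta$.} Input perturbation loses the remaining factor of $\sqrt t$ only because the shortest path is chosen after the noise is drawn. Moreover, the known polynomial lower bounds for distances~\cite{GKMN22,BDG24,FLZ26,TE26} all freeze the shortest paths and appeal to the hardness of \emph{linear} queries, so they cannot exceed $\tilde{O}(\sqrt t/\eps)$. This leads to the following question, a version of which is raised by Fan, Liu and Zou~\cite{FLZ26}.
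\begin{quote}
{\sl Are shortest path distances harder to release privately than sums along fixed paths?}
\end{quote}
The same issue arises for multiplicative approximation. The authors of~\cite{GKMN22} note that their lower bound does not apply when $\gamma>1$, and they ask whether additive error $n^{o(1)}$ is then achievable. For linear queries under approximate DP, a multiplicative slack does make the additive error polylogarithmic~\cite{GGK25}.

\subsection{Our Results}

Our first result answers the displayed question for pure DP, with error measured in terms of the number of hops. The gap is nearly quadratic, and input perturbation has the optimal exponent. In all statements, the algorithm is required to be accurate with probability at least $2/3$, and its running time is unrestricted.

\begin{theorem}\label{thm:hop}
For every $\eta>0$ there is a constant $C$ such that the following hold for all $t\ge C$, $n\ge t^C$ and $\eps\in(0,1]$.
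\begin{enumerate}
\item[(i)] On some $n$-vertex undirected graph, every $\alpha$-accurate $\eps$-DP algorithm for APSD has $\alpha\ge t^{1-\eta}/\eps$, even under the promise that all shortest paths have at most $t$ edges.
\item[(ii)] On some $n$-vertex undirected graph, every $(\gamma,\alpha)$-accurate $\eps$-DP algorithm for $t$-hop distances has $\alpha\ge t^{1-\eta}/\eps$, whatever the value of $\gamma\ge1$.
\end{enumerate}
\end{theorem}

The best previous bound in terms of $t$ was $\tilde\Omega(\sqrt t/\eps)$~\cite{BDG24,TE26}. By Theorem~\ref{thm:hop}, no pure-DP algorithm has error $t^{1-\Omega(1)}n^{o(1)}/\eps$ for all $t$ and $n$.

Next we turn to multiplicative approximation of ordinary distances. We show that the question of~\cite{GKMN22} has a negative answer for directed graphs, and already for acyclic ones.

\begin{theorem}\label{thm:pure}
For every sufficiently large $n$, there is an $n$-vertex directed acyclic graph on which, for all $\eps\in(0,1]$ and $\gamma\ge1$, every $(\gamma,\alpha)$-accurate $\eps$-DP algorithm for APSD has $\alpha=\Omega(n^{1/275}/\eps)$.
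\end{theorem}

\begin{theorem}\label{thm:apx}
There is a constant $c>0$ such that, for every sufficiently large $n$ and sufficiently small $\eps>0$, there is an $n$-vertex directed acyclic graph on which, for all $\delta\le\eps^2$ and $\gamma\ge1$, every $(\gamma,\alpha)$-accurate $(\eps,\delta)$-DP algorithm for APSD has
\[
\alpha=\Omega\left(\min\{n,1/\eps\}^{c}/\eps\right).
\]
This holds even if weights are integers and neighboring inputs differ on a single edge.
\end{theorem}

The hidden constants are absolute. They do not depend on $\gamma$, because we prove that it is hard to tell distance \emph{zero} from large distance.

The upper bounds of~\cite{GKMN22,FLZ26,TE26} have the form $f(n,\delta)/\eps$. Taking $\eps=1/n$ and $\delta=1/n^2$ in Theorem~\ref{thm:apx} shows that any bound of this form for directed graphs must have $f=n^{\Omega(1)}$.

Our results have three limitations. Theorem~\ref{thm:apx} gives nothing for constant $\eps$. Theorems~\ref{thm:pure} and~\ref{thm:apx} do not apply to undirected graphs. Finally, the graphs in Theorem~\ref{thm:hop} are too large to improve the known $\tilde\Omega(n^{1/4})$ lower bound as a function of $n$ alone.

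\subsection{Technical Overview}

\paragraph{Storing Bits in Distances.}
Suppose that a graph has $m$ special edges and $k$ special pairs of vertices. Suppose also that we can store a random $k$-bit string by giving the special edges weights in $\{0,1\}$, so that a pair is at distance $0$ if its bit is $0$ and at distance at least $g$ otherwise. A packing argument then gives error $\Omega(gk/(m\eps))$. We want the \emph{gap} $g$ to be nearly the number of hops, while the \emph{rate} $k/m$ stays large.

\paragraph{One Level.}
Split the string into \emph{words} of $s$ bits. Each word has $2^s$ disjoint \emph{lines}, one for each possible value, and a line consists of $b=\Theta(s)$ \emph{cells}. For now, a cell is an edge. To store a word, we set the cells on the line of its value to $0$. Cells that no word sets to $0$ remain $1$. To read the $i$th bit, we take the lightest line among those whose value has $i$th bit $0$. This is a shortest path computation.

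Different words share cells, as keys do in a Bloom filter. We use so much sharing that a small constant fraction of all cells are set to $0$. A word spends $b$ zeros to store $s$ bits, so the rate is an absolute constant. A line that was not chosen still has $b/2$ ones except with probability $2^{-\Omega(b)}$, which beats the union bound over the $2^s$ lines of its word. Hence the gap is $b/2$, where $b$ is as large a constant as we like.

\paragraph{Recursion.}
The gadget turns values that are either zero or large into values of the same kind. We can therefore let each cell be a distance in a smaller gadget. After $L$ levels there are about $b^L$ hops, the gap is $(b/2)^L$, and the rate is $2^{-O(L)}$.

The difficulty is that lines cross, so a path could leave one line for another. We prevent this by giving vertices two-dimensional positions and making every step a point on a parabola. Using fresh coordinates at each level would make the graph superpolynomially large. Instead, all levels share the same two coordinates, and the steps at successive levels are finer and finer approximations of a single direction.

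\paragraph{Approximate DP.}
Packing arguments do not apply when $\delta$ is inverse polynomial, so we connect the encodings by small moves. Each word gets a second, \emph{trial} line, whose cells are set to $0$ independently with some probability $\theta$. At $\theta=0$ the trial line is invisible, and at $\theta=1$ it is interchangeable with the first line. Moving $\theta$ from one end to the other thus changes the stored value. We track how much the algorithm's output depends on a typical word, in squared Hellinger distance. The triangle inequality would let this quantity grow by $b^2$ per level, which cancels the gain in the gap. However, the cells of one word serve about $s$ different trial lines, and orthogonality prevents the output from following all of them at once. The growth is only $O(b^2/s)$, and we gain a factor $\Omega(\sqrt s)$ per level.

\subsection{Related Work}

For undirected APSD, the best general upper bounds are $\tilde O(\sqrt n/\eps)$ under pure DP and $\tilde O(n^{1/3}/\eps)$ under approximate DP, due to Tofighi Mohammadi and Ebrahimi~\cite{TE26}, who build on~\cite{FLZ26}. They ask whether $t$-hop distances can be released with error $\tilde O(\sqrt t/\eps)$ under approximate DP. Theorem~\ref{thm:hop} refutes the pure-DP analogue. The $\Omega(n^{1/6})$ lower bound of~\cite{GKMN22} was raised to $\tilde\Omega(n^{1/4})$ by Bodwin et al.~\cite{BDG24}. This is tight when the paths are public~\cite{DGUW23,ABD25}, and on planar graphs under approximate DP~\cite{FLZ26,TE26}.

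A preprint of Campbell and Zhu~\cite[Lemma 3.1]{CZ24} states an $\tilde O(\sqrt t/\eps)$ bound for $t$-hop distances under pure DP. Its proof applies a concentration inequality to a path that depends on the noise. Theorem~\ref{thm:hop} shows that no algorithm achieves that bound.

Several of our ingredients are classical. Overlaying the chosen lines is superimposed coding~\cite{KS64,Blo70}. Forcing paths to be unique by taking steps in convex position goes back to Hesse~\cite{Hes03} and Coppersmith and Elkin~\cite{CE06}, and a related labeling scheme is used by Chuzhoy and Khanna~\cite{CK09}. Layer-dependent steps with quadratic costs appear in the work of Bodwin and Hoppenworth~\cite{BH23}. The packing argument is that of~\cite{HT10}. In Section~\ref{sec:apx}, the truncated arcsine distribution comes from Tardos codes~\cite{Tar08}, whose use in privacy is due to~\cite{BUV14,DSS15}, and the orthogonality step resembles the Fisher information bounds of~\cite{BCO20}. What is new here is the constant-rate gadget that shortest paths can decode, its composition in polynomial size, and the level-by-level Hellinger inequality.

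\section{Background}

We write $[b]=\{1,\dots,b\}$. For bit strings, $\oplus$, $\wedge$ and $\le$ act coordinatewise.

\begin{definition}[Differential Privacy]
An algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(\bw)\in S]\le e^\eps\Pr[\cM(\bw')\in S]+\delta$ for all neighbors $\bw,\bw'$ and all events $S$. It is \emph{$\eps$-DP}, or \emph{pure}, if this holds with $\delta=0$.
\end{definition}

The segment from $\mathbf 0$ to $\bw$ can be cut into $\lceil\|\bw\|_1\rceil$ steps between neighbors. Hence every $\eps$-DP algorithm satisfies
\begin{equation}\label{eq:group}
\Pr[\cM(\bw)\in S]\le e^{\eps(\|\bw\|_1+1)}\Pr[\cM(\mathbf 0)\in S].
\end{equation}

\subsection{Hellinger Distance}

For distributions $P,P'$ on a finite set, let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. This is a metric, and by Cauchy--Schwarz it is at least the total variation distance.

\begin{lemma}\label{lem:hellinger}
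If $P,P'$ are the output distributions of an $(\eps,\delta)$-DP algorithm with finite range on two neighbors, then $H(P,P')^2\le\eps^2+4\delta$.
\end{lemma}

\begin{proof}
On the outcomes where $P\ge P'$, put $P''=\min\{P,e^\eps P'\}$. There we have
\[
(\sqrt P-\sqrt{P'})^2\le2(\sqrt P-\sqrt{P''})^2+2(\sqrt{P''}-\sqrt{P'})^2\le2(P-P'')+2P''(1-e^{-\eps/2})^2 .
\]
Privacy gives $\sum(P-P'')\le\delta$, so these outcomes contribute at most $2\delta+\eps^2/2$. The other outcomes are symmetric.
\end{proof}

\subsection{The Efron--Stein Inequality}

\begin{theorem}[\cite{ES81,Ste86}]\label{thm:es}
Let $f$ be a square-integrable function of independent random variables $X_1,\dots,X_N$. Then $\Var f\le\sum_i\E[\Var_{X_i}f]$, where $\Var_{X_i}$ is the variance over $X_i$ with the other variables fixed.
\end{theorem}

\section{The Hard Instances}\label{sec:instances}

The construction has integer parameters $s\ge16$, $b\ge6s$ and $L\ge1$. Put
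\[
Q=2^s,\qquad A=Q/16,\qquad D=(As)^L,\qquad h=3b^L,\qquad\Gamma=\Z_{2hD}\times\Z_{4hD^2}.
\]
We call the elements of $\Gamma$ \emph{positions}.

For $0\le j\le L$, let $\cI_j$ be the partition of $\{0,\dots,D-1\}$ into $(As)^j$ intervals of equal length. For $1\le j\le L$, let $\cJ_j$ be the partition into $A(As)^{j-1}$ intervals of equal length. Thus an interval of $\cI_{j-1}$ splits into $A$ intervals of $\cJ_j$, and each of those splits into $s$ intervals of $\cI_j$. For an interval $K$, define
\[
\mu(K)=\min K+\max K,\qquad v(K)=\left(\mu(K),\mu(K)^2\right).
\]

\subsection{The Graph}

We define layered directed graphs $G_0,\dots,G_L$. Every vertex has a position. The first layer consists of one \emph{entry} for each position, and the last layer consists of one \emph{exit} for each position.

The graph $G_0$ has an edge from entry $p$ to exit $p$ for every $p\in\Gamma$. These are the \emph{data edges}. All other edges below will have weight zero.

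Let $j\ge1$. A \emph{word} of $G_j$ is a pair $\omega=(q,J)\in\Gamma\times\cJ_j$. Each word has a \emph{mask} $r_\omega\in\{0,1\}^s$, to be chosen later. Besides its entries and exits, $G_j$ contains a copy $G^{z,a}$ of $G_{j-1}$ for each \emph{track} $z\in\{0,1\}^s$ and each $a\in[b]$. The copies are disjoint and have their own masks. We add the following edges.
\begin{itemize}
\item Let $\omega=(q,J)$ be a word and let $I_1,\dots,I_s\in\cI_j$ be the parts of $J$. For each $i\in[s]$ and each track $z$ with $z_i=(r_\omega)_i$, add an edge labeled $I_i$ from entry $q-v(I_i)$ of $G_j$ to entry $q$ of $G^{z,1}$.
\item For each track $z$, each $a<b$, each $p\in\Gamma$ and each $J\in\cJ_j$, add an edge labeled $J$ from exit $p$ of $G^{z,a}$ to entry $p+v(J)$ of $G^{z,a+1}$.
\item For each track $z$ and each $p\in\Gamma$, add an unlabeled edge from exit $p$ of $G^{z,b}$ to exit $p$ of $G_j$.
\end{itemize}

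The number $h_j$ of edge layers of $G_j$ satisfies $h_0=1$ and $h_j=bh_{j-1}+b+1$, so $h_j\le3b^j-2$. Each vertex layer of $G_L$ has at most $|\Gamma|Q^L$ vertices. Therefore
\begin{equation}\label{eq:size}
|V(G_L)|\le h|\Gamma|Q^L=216\left(Q(Asb)^3\right)^L .
\end{equation}

\subsection{A Recurrence for the Distances}

An edge labeled $K$ adds $v(K)$ to the position, and an unlabeled edge keeps the position. In each edge layer $\tau$ of $G_j$, either no edge is labeled, or all edges have labels from a single partition $\cP_\tau$, which $\cI_j$ refines. For $I\in\cI_j$, let $I^\tau$ be the interval of $\cP_\tau$ containing $I$, and let $\Delta_j(I)=\sum_\tau v(I^\tau)$, summed over the labeled layers. In particular $\Delta_0=0$.

\begin{lemma}\label{lem:rigid}
Let $p\in\Gamma$ and $I\in\cI_j$. Every path in $G_j$ from entry $p$ to exit $p+\Delta_j(I)$ uses the label $I^\tau$ in each labeled layer $\tau$.
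\end{lemma}

\begin{proof}
Let $K_\tau$ be the labels used. Then $\sum_\tau v(K_\tau)=\sum_\tau v(I^\tau)$ in $\Gamma$. As integer vectors, both sums lie in $[0,2hD)\times[0,4hD^2)$, so they are equal in $\Z^2$. Fix $x\in I$. Expanding the squares gives
\[
\sum_\tau(\mu(K_\tau)-2x)^2=\sum_\tau(\mu(I^\tau)-2x)^2 .
\]
If the intervals of $\cP_\tau$ have $\lambda$ elements, then $|\mu(I^\tau)-2x|\le\lambda-1$, while $|\mu(K)-2x|\ge\lambda+1$ for every other $K\in\cP_\tau$. So equality forces $K_\tau=I^\tau$ for all $\tau$.
\end{proof}

A \emph{cell} of $G_j$ is a pair $e=(p,I)\in\Gamma\times\cI_j$. Its \emph{value} $d(e)$ is the distance in $G_j$ from entry $p$ to exit $p+\Delta_j(I)$. For $j\ge1$, the $i$th cell of the word $\omega=(q,J)$ is $\omega[i]=(q-v(I_i),I_i)$, where $I_1,\dots,I_s$ are the parts of $J$. Every cell belongs to exactly one word. The cells of $G_0$ correspond to its data edges, and we regard each of them as a word with a single cell.

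Let $j\ge1$, let $\omega=(q,J)$, and let $I\in\cI_{j-1}$ contain $J$. For each track $z$, the \emph{line} $\ell(\omega,z)$ consists of $b$ cells, one in each of $G^{z,1},\dots,G^{z,b}$. Its cell in $G^{z,a}$ is
\[
\Big(q+(a-1)\big(\Delta_{j-1}(I)+v(J)\big),\ I\Big).
\]

\begin{lemma}\label{lem:recurrence}
Let $j\ge1$, and let all edges other than data edges have weight zero.
\begin{enumerate}
\item[(i)] For each word $\omega$ of $G_j$ and each $i\in[s]$,
\[
d(\omega[i])=\min_{z:\ z_i=(r_\omega)_i}\ \sum_{e\in\ell(\omega,z)}d(e).
\]
\item[(ii)] Each cell of each $G^{z,a}$ lies on exactly $A$ lines, and two distinct lines share at most one cell.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:rigid}, a path for $\omega[i]$ starts with an edge labeled $I_i$. So it arrives at entry $q$ of $G^{z,1}$ for some $z$ with $z_i=(r_\omega)_i$. By the same lemma, it then moves by $\Delta_{j-1}(I)$ inside each copy and by $v(J)$ between copies. Its part in $G^{z,a}$ is therefore a path for the $a$th cell of $\ell(\omega,z)$. Conversely, any paths for these $b$ cells can be joined into a path for $\omega[i]$.

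(ii) A cell $(p,I)$ of $G^{z,a}$ lies on one line for each of the $A$ intervals $J\subseteq I$ of $\cJ_j$, since $J$ determines $q$. Suppose that $\ell((q,J),z)$ and $\ell((q',J'),z')$ share their $a$th and $a'$th cells, where $a\ne a'$. Then $z=z'$, the intervals $J,J'$ lie in the same $I$, and $(a-a')(\mu(J)-\mu(J'))\equiv0\pmod{2hD}$. This integer is smaller than $2bD\le 2hD$ in absolute value. Hence $J=J'$, and then $q=q'$.
\end{proof}

Let $k=|\Gamma|(As)^L$ be the number of cells of $G_L$, and let $m=|\Gamma|(Qb)^L$ be its number of data edges. Then
\begin{equation}\label{eq:rate}
\frac km=\left(\frac s{16b}\right)^L .
\end{equation}

\subsection{The Weights}

A \emph{level-$j$ word} is a word of any copy of $G_j$ inside $G_L$. We generate weights by giving each word a \emph{state} $(y,y',\phi)$, working from level $L$ down. Here $y$ and $y'$ are strings with one bit for each cell of the word, and $\phi$ is an angle in the interval
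\[
\Phi=\left\{\phi\in[0,\pi/2]:\ \tfrac1{4b}\le\sin^2\phi\le1-\tfrac1{4b}\right\}.
\]
The components $y'$ and $\phi$ are needed only for approximate DP, but it is convenient to use one process for all the results.

Let $\omega$ be a word of level $j\ge1$ with state $(y,y',\phi)$. Its \emph{main line} is $\ell(\omega,y\oplus r_\omega)$ and its \emph{trial line} is $\ell(\omega,y'\oplus r_\omega)$; they may coincide. Given the level-$j$ states, the level-$(j-1)$ states are drawn as follows.
\begin{itemize}
\item Each level-$j$ word tosses a \emph{first coin} and a \emph{second coin} at each cell of its trial line. The coins are independent, and each equals $1$ with probability $\sin^2\phi$, where $\phi$ is the angle of that word.
\item The $y$-bit of a level-$(j-1)$ cell is $0$ if the cell lies on a main line or some first coin at the cell equals $1$. Otherwise it is $1$. The $y'$-bit is defined in the same way from the second coins.
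\item Each level-$(j-1)$ word gets an independent uniform angle from $\Phi$.
\end{itemize}
Finally, for a scale $\Lambda>0$, each data edge gets weight $\Lambda$ times its $y$-bit.

Call a cell \emph{covered} if it lies on a main or trial line. Both bits of an uncovered cell below level $L$ equal $1$. We declare all level-$0$ words \emph{good}. A word of level $j\ge1$ is good if each of its lines, other than its main and trial lines, has at least $b/2$ cells that are uncovered and belong to good words. The remaining words are \emph{bad}.

\begin{lemma}\label{lem:gap}
Let $\omega$ be a level-$j$ word with state $(y,y',\phi)$. If $y_i=0$, then $d(\omega[i])=0$. If $\omega$ is good and $y_i=y'_i=1$, then $d(\omega[i])\ge\Lambda(b/2)^j$.
\end{lemma}

\begin{proof}
Both claims hold for $j=0$. For $j\ge1$ we use induction and Lemma~\ref{lem:recurrence}(i). If $y_i=0$, the main line takes part in the minimum, and all its cells have $y$-bit $0$. If $y_i=y'_i=1$, neither the main line nor the trial line takes part. When $\omega$ is good, every other line has at least $b/2$ cells of value at least $\Lambda(b/2)^{j-1}$.
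\end{proof}

The next lemma shows that failures do not accumulate over the levels.

\begin{lemma}\label{lem:good}
Fix arbitrary states for the words of $G_j$. Choose all masks in $G_j$ and its subcopies independently and uniformly, and draw the lower states as above. Then each word of $G_j$ is bad with probability at most $1/8$.
\end{lemma}

\begin{proof}
We use induction on $j$; the case $j=0$ is trivial. Fix a word $\omega$, condition on its mask, and fix a line of $\omega$ other than its main and trial lines. Each cell of this line lies on $A-1$ lines of other words. Each of those is a main or trial line with probability at most $2/Q$, over the mask of its word. So a cell is covered with probability at most $2A/Q=1/8$. By Lemma~\ref{lem:recurrence}(ii), the $b$ cells involve disjoint sets of words, so they are covered independently.

Now condition on all level-$j$ masks. The $b$ cells lie in different copies of $G_{j-1}$, and the remaining random choices in these copies are independent. The states of the top words of a copy are independent of the masks inside it. By induction, the words containing the $b$ cells are therefore bad independently, each with probability at most $1/8$.

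Let $X$ count the cells of the line that are covered or belong to a bad word. Then $X$ is stochastically dominated by a binomial variable with parameters $b$ and $1/4$, so
\[
\Pr[X>b/2]\le3^{-b/2}\,\E[3^X]\le(3/4)^{b/2}\le(27/64)^s .
\]
A union bound over the $2^s$ lines gives $(27/32)^s\le1/8$.
\end{proof}

We use these lemmas as follows. Suppose an algorithm is $(\gamma,\alpha)$-accurate on $G_L$ and
\begin{equation}\label{eq:small}
2\alpha<\Lambda(b/2)^L .
\end{equation}
For each cell of $G_L$, record a $1$ if the estimate of its value exceeds $\alpha$, and a $0$ otherwise. This post-processing produces a string $\hat y_\omega\in\{0,1\}^s$ for each level-$L$ word $\omega$. We call the collection of these strings the \emph{decoded output}. By Lemma~\ref{lem:gap}, whenever the estimates are accurate,
\begin{equation}\label{eq:decode}
y_\omega\wedge y'_\omega\le\hat y_\omega\le y_\omega\qquad\text{for every good level-$L$ word }\omega .
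\end{equation}

\section{Lower Bounds for Pure DP}\label{sec:pure}

\subsection{The Packing Argument}

\begin{lemma}\label{lem:packing}
For some choice of masks, and for all $\eps\in(0,1]$ and $\gamma\ge1$, every $\eps$-DP algorithm that estimates the $k$ cell values of $G_L$ and is $(\gamma,\alpha)$-accurate with probability $2/3$ satisfies
\[
\alpha\ge\frac1{32\eps}\left(\frac s{32}\right)^L .
\]
It suffices that the algorithm be private and accurate on weights that are supported on the data edges and have $\|\bw\|_1\le k/(16\eps)$.
\end{lemma}

\begin{proof}
At level $L$, let the strings $y_\omega$ be independent and uniform, let $y'_\omega=y_\omega$, and fix the angles arbitrarily. By Lemma~\ref{lem:good} and averaging, we can fix the masks so that the expected fraction of bad level-$L$ words is at most $1/8$. Put $\Lambda=k/(16\eps m)$, so that $\|\bw\|_1\le k/(16\eps)$ always. By~\eqref{eq:rate},
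\[
\Lambda(b/2)^L=\frac1{16\eps}\left(\frac s{32}\right)^L .
\]
If the claimed bound fails, then~\eqref{eq:small} holds.

Let $Y\in\{0,1\}^k$ be the concatenation of the $y_\omega$. By Markov's inequality, with probability at least $1/2$ at most a quarter of the level-$L$ words are bad. So by~\eqref{eq:decode}, with probability at least $1/3$ the decoded output on $\bw$ is within Hamming distance $k/4$ of $Y$. The decoded output on the input $\mathbf 0$ is independent of $Y$. By Hoeffding's inequality, it is that close to $Y$ with probability at most $e^{-k/8}$. Applying~\eqref{eq:group} to each outcome of $(Y,\bw)$ gives $1/3\le e^{k/16+1}e^{-k/8}$. This is false, as $k\ge As>64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Take $s=128$ and $b=768$. Then $Q(Asb)^3<2^{550}$. Let $L$ be the largest integer with $216\cdot2^{550L}\le n$. By~\eqref{eq:size}, we can pad $G_L$ with isolated vertices to have $n$ vertices. Lemma~\ref{lem:packing} gives $\alpha\ge4^L/(32\eps)=\Omega(n^{1/275}/\eps)$.
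\end{proof}

\subsection{Undirected Graphs: Optimality of Input Perturbation}

\begin{proof}[Proof of Theorem~\ref{thm:hop}]
We may assume $\eta<1$. Take $b=6s$, with $s\ge16$ so large that $s/32=b/192\ge b^{1-\eta/2}$. Let $L$ be the largest integer with $3b^L\le t$. When $C$ is large enough in terms of $\eta$, we have $L\ge1$, and~\eqref{eq:size} gives $t\,|V(G_L)|\le t^C\le n$. Also, the bound of Lemma~\ref{lem:packing} is then at least
\[
\frac1{32\eps}\left(\frac t{3b}\right)^{1-\eta/2}\ge\frac{t^{1-\eta}}\eps .
\]
It remains to recover the cell values of $G_L$ from undirected distances.

(i) Forget the directions, and add the public constant $M=k/(16\eps)+1$ to every weight. Pad the graph to $n-1$ vertices, and add one more vertex joined to all others by edges of weight $(h_L+1)M/2$. Every edge now weighs at least $M$, and every distance is at most $(h_L+1)M$. So all shortest paths have at most $h_L+1\le t$ edges.

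Consider the entry and exit of a cell $e$ of $G_L$. They are joined by a directed path, by Lemma~\ref{lem:recurrence}(i), and every such path weighs less than $(h_L+1)M$. Any other path between them has more than $h_L$ edges or visits the added vertex, so it weighs at least $(h_L+1)M$. The undirected distance is therefore $h_LM+d(e)$. The transformation preserves neighbors, and subtracting $h_LM$ preserves additive error.

(ii) Attach to each exit a new path of $t-h_L$ edges of weight zero, forget the directions, and pad to $n$ vertices. The far ends of the new paths are $t$ layers away from the entries. A path with at most $t$ edges from an entry to such an end must move forward at every step. So each cell value of $G_L$ equals a $t$-hop distance.
\end{proof}

\section{Lower Bound for Approximate DP}\label{sec:apx}

In this section $b=(As)^2$. At level $L$, all strings $y_\omega,y'_\omega$ and all angles are independent and uniform. Using Lemma~\ref{lem:good}, we fix the masks so that the expected fraction of bad level-$L$ words is at most $1/8$.

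Let $\xi^j$ be the collection of level-$j$ states, and let $\xi^{L+1}$ be a constant. The sequence $\xi^{L+1},\xi^L,\dots,\xi^0$ is a Markov chain with the following property.
\begin{quote}
$(\ast)$ Given $\xi^{j+1}$, the level-$j$ states are independent. Within each state, $y$, $y'$ and $\phi$ are independent, $y$ and $y'$ have the same distribution, and $\phi$ is uniform on $\Phi$.
\end{quote}
For a level-$j$ word $u$, let $\E_u$ and $\Var_u$ denote expectation and variance over the random choices that determine the state of $u$, with $\xi^{j+1}$ and the other level-$j$ states fixed. The \emph{total influence} of a function $f$ of $\xi^j$ is
\[
\cE_j(f)=\sum_{u\text{ of level }j}\E[\Var_uf].
\]

\subsection{Passing Through One Level}

\begin{lemma}\label{lem:level}
There is a constant $C_0$, independent of $s$ and $L$, such that the following holds. Let $j\in[L]$, let $F\ge0$ be a bounded measurable function of $\xi^{j-1}$, and let $\bar F=\E[F\mid\xi^j]$. Then
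\[
\cE_j\big(\sqrt{\bar F}\big)\le C_0\,b\cdot\cE_{j-1}\big(\sqrt F\big).
\]
\end{lemma}

\begin{proof}
Put $f=\sqrt F$. All constants hidden in this proof are absolute.

\emph{Step 1: Orthogonality.} Fix $\xi^j$. The state of a level-$(j-1)$ word $u$ is determined by its angle and by the coins at its cells. For such a coin $c$, with bias $\theta$, let $\chi_c=(c-\theta)/\sqrt{\theta(1-\theta)}$. The definition of $\Phi$ gives $|\chi_c|\le2\sqrt b$. Define the following functions of $\xi^j$:
\[
V_u=\E\big[\Var_uf\ \big|\ \xi^j\big],\qquad B_c=\E\big[(\E_u[f\chi_c])^2\ \big|\ \xi^j\big].
\]
The $\chi_c$ are orthonormal and have mean zero. By Bessel's inequality, the sum of $B_c$ over the coins at $u$ is at most $V_u$.

For a level-$j$ word $\omega$, let $B_\omega$ be the sum of $B_c$ over the $2b$ coins tossed by $\omega$. Let $W_\omega$ be the sum of $V_u$ over the $b$ distinct words met by its trial line. A word $u$ has at most $s$ cells, so it meets at most $As=\sqrt b$ trial lines. Hence
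\begin{equation}\label{eq:sums}
\sum_\omega\E[B_\omega]\le\cE_{j-1}(f),\qquad\sum_\omega\E[W_\omega]\le\sqrt b\cdot\cE_{j-1}(f).
\end{equation}

\emph{Step 2: Reduction to one parameter.} Fix a level-$j$ word $\omega$, and fix $\xi^{j+1}$ and the other level-$j$ states. For $\theta\in[0,1]$, let $g_{y,y'}(\theta)$ be the expectation of $F$ when $\omega$ has strings $y,y'$ and its coins have bias $\theta$. Thus $\bar F=g_{y,y'}(\sin^2\phi)$. Let $\osc(y,y')$ be the difference between the largest and smallest values of $\sqrt{g_{y,y'}}$ on the set $\{0,1\}\cup[\frac1{4b},1-\frac1{4b}]$.

At $\theta=0$ the trial line has no effect, so $\psi(y)=\sqrt{g_{y,y'}(0)}$ does not depend on $y'$. At $\theta=1$ the trial line acts exactly as a main line, so $g_{y,y'}(1)=g_{y',y}(1)$. Therefore
\[
|\psi(y)-\psi(y')|\le\osc(y,y')+\osc(y',y),\qquad\big|\sqrt{\bar F}-\psi(y)\big|\le\osc(y,y').
\]
By $(\ast)$, $\Var\psi(y)=\frac12\E(\psi(y)-\psi(y'))^2\le2\,\E[\osc(y,y')^2]$. It follows that
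\begin{equation}\label{eq:var}
\Var_\omega\sqrt{\bar F}\le6\,\E_{y,y'}\big[\osc(y,y')^2\big].
\end{equation}
We now fix $y,y'$ as well and write $g=g_{y,y'}$. Then $B_\omega$ and $W_\omega$ depend only on the angle $\phi$ of $\omega$. The next two steps prove that
\begin{equation}\label{eq:osc}
\osc(y,y')^2\le O(b)\,\E_\phi[B_\omega]+O(\sqrt b)\,\E_\phi[W_\omega].
\end{equation}
Expectations without a subscript in these two steps are conditional on $\xi^j$.

\emph{Step 3: The interior.} Let $\theta=\sin^2\phi$ with $\phi\in\Phi$. Differentiating the product distribution of the coins of $\omega$, and using $d\theta/d\phi=2\sqrt{\theta(1-\theta)}$, gives
\[
\frac{dg}{d\phi}=2\sum_{c\text{ tossed by }\omega}\E[F\chi_c].
\]
For a coin $c$ at the word $u$, write $f=f_0+f_1$ with $f_0=\E_uf$. Then $\E[f_0^2\chi_c]=0$, $\E[f_0^2]\le g$ and $\E[f_1^2]=V_u$. By Cauchy--Schwarz,
\[
|\E[F\chi_c]|=\Big|2\,\E\big[f_0\,\E_u[f\chi_c]\big]+\E[f_1^2\chi_c]\Big|\le2\sqrt{gB_c}+2\sqrt b\,V_u .
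\]
Summing over the $2b$ coins, we obtain
\[
\left|\frac{dg}{d\phi}\right|\le4\sqrt g\sqrt{2bB_\omega}+8\sqrt b\,W_\omega .
\]
Take any $R>8\sqrt b\int_\Phi W_\omega\,d\phi$. Then
\[
\int_\Phi\left|\frac d{d\phi}\sqrt{g+R}\right|d\phi\le\int_\Phi\left(2\sqrt{2bB_\omega}+\frac{4\sqrt b\,W_\omega}{\sqrt R}\right)d\phi\le2\int_\Phi\sqrt{2bB_\omega}\,d\phi+\frac{\sqrt R}2 .
\]
Also $0\le\sqrt{g+R}-\sqrt g\le\sqrt R$. Let $R$ decrease to its lower limit and apply Cauchy--Schwarz to the last integral. This shows that the squared oscillation of $\sqrt g$ on $[\frac1{4b},1-\frac1{4b}]$ obeys the bound in~\eqref{eq:osc}.

\emph{Step 4: The endpoints.} The angles with $\sin^2\phi\in[\frac1{4b},\frac1{2b}]$ form a subinterval of $\Phi$ of length $\Omega(1/\sqrt b)$. So one of them has $W_\omega\le O(\sqrt b)\,\E_\phi[W_\omega]$. Fix this angle, and let $\theta=\sin^2\phi$.

Let $f^\circ$ be obtained from $f$ by setting all coins of $\omega$ to $0$, and let $f^*$ be obtained by tossing them afresh. The fresh coins are all $0$ with probability at least $(1-\frac1{2b})^{2b}\ge1/4$, independently of everything else. Since $\E[f^2]=g(\theta)$ and $\E[(f^\circ)^2]=g(0)$, we have
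\[
\big(\sqrt{g(\theta)}-\sqrt{g(0)}\big)^2\le\E(f-f^\circ)^2\le4\,\E(f-f^*)^2\le8W_\omega .
\]
For the last inequality, note that $\frac12\E(f-f^*)^2$ is the expected variance of $f$ over the coins of $\omega$. Apply Theorem~\ref{thm:es} to the $b$ pairs of coins. By the law of total variance, the pair at the word $u$ contributes at most $V_u$.

The endpoint $\theta=1$ is handled in the same way, with the coins set to $1$. This proves~\eqref{eq:osc}.

Finally, substitute~\eqref{eq:osc} into~\eqref{eq:var}, take expectations, and sum over $\omega$. By~\eqref{eq:sums},
\[
\cE_j\big(\sqrt{\bar F}\big)\le O(b)\sum_\omega\E[B_\omega]+O(\sqrt b)\sum_\omega\E[W_\omega]\le O(b)\,\cE_{j-1}(f).\qedhere
\]
\end{proof}

\subsection{Combining the Levels}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Fix an integer $s\ge\max\{16,256C_0\}$. Then $Q$, $A$ and $b=(As)^2$ are absolute constants. Let $L$ be the largest integer for which the right side of~\eqref{eq:size} is at most $n$ and
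\[
\Lambda:=\left\lfloor\frac{(4/b)^L}{4\sqrt s\,\eps}\right\rfloor\ge1 .
\]
For large $n$ and small $\eps$, we have $L\ge1$ and $2^L=\Omega(\min\{n,1/\eps\}^c)$ for an absolute constant $c>0$. Pad $G_L$ to $n$ vertices. Since $\Lambda(b/2)^L=\Omega(2^L/\eps)$, it suffices to derive a contradiction from~\eqref{eq:small}.

For each possible decoded output $o$, let $F_j^o$ be the probability of $o$ given $\xi^j$. By the Markov property, $F_j^o=\E[F_{j-1}^o\mid\xi^j]$. Put $T_j=\sum_o\cE_j(\sqrt{F_j^o})$. Lemma~\ref{lem:level} gives $T_L\le(C_0b)^LT_0$.

Privacy bounds $T_0$ from above. The state of a level-$0$ word affects the input only through one weight, which is $0$ or $\Lambda$. These two inputs are joined by $\Lambda$ unit changes to a single edge. By Lemma~\ref{lem:hellinger}, the triangle inequality and $\delta\le\eps^2$, their output distributions satisfy $H^2\le5\Lambda^2\eps^2$. A random variable with two values has variance at most a quarter of their squared difference. Hence
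\[
T_0\le\tfrac54\,m\Lambda^2\eps^2 .
\]

Accuracy bounds $T_L$ from below. Pick a uniformly random level-$L$ word $\omega$, and let $\tilde\xi$ be $\xi^L$ with the state of $\omega$ redrawn. Let $P$ and $\tilde P$ be the distributions of the decoded output given $\xi^L$ and $\tilde\xi$. There are $k/s$ level-$L$ words, so $T_L=\frac k{2s}\E[H(P,\tilde P)^2]$.

Consider the event $y_\omega\wedge y'_\omega\le\hat y_\omega\le y_\omega$, with $y_\omega,y'_\omega$ taken from $\xi^L$. By~\eqref{eq:decode}, its average probability under $P$ is at least $2/3-1/8$. Under $\tilde P$, the string $\hat y_\omega$ is independent of $(y_\omega,y'_\omega)$. For a fixed $\hat y_\omega$, each coordinate satisfies the condition independently with probability at most $3/4$. So the average probability under $\tilde P$ is at most $(3/4)^{16}<1/24$. Thus $\E[H(P,\tilde P)]\ge1/2$, and
\[
T_L\ge\frac k{8s}.
\]

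Combining the three bounds with~\eqref{eq:rate} yields
\[
1\le10s\,\Lambda^2\eps^2\left(\frac{16C_0b^2}s\right)^L\le10s\,\Lambda^2\eps^2\left(\frac b4\right)^{2L}\le\frac{10}{16},
\]
a contradiction. The argument used only integer weights and changes to a single edge.
\end{proof}

\section{Discussion and Open Questions}

We have shown that taking a minimum over paths makes private release polynomially harder than summing along known paths. Under pure DP, the optimal exponent of the hop count on polynomial-size graphs is $1$ rather than $1/2$. In directed graphs, polynomial additive error persists at every approximation factor.

The optimal error for undirected APSD as a function of $n$ remains open. A natural route to $\tilde O(n^{1/4}/\eps)$ would release $t$-hop distances with error $\tilde O(\sqrt t/\eps)$. Under pure DP, Theorem~\ref{thm:hop} shows that any such algorithm must use the fact that $t$ is a large power of $n$. Under approximate DP, the question of~\cite{TE26} stands, and a positive answer would separate the two privacy notions polynomially.

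For directed graphs, we do not know whether Theorem~\ref{thm:apx} extends to constant $\eps$. Scaling the weights down, as we do for pure DP, does not work there: approximate DP does not force the Hellinger distance to shrink in proportion to a change of size less than one. We have also made no attempt to optimize the exponents in Theorems~\ref{thm:pure} and~\ref{thm:apx}. It would be interesting to know whether multiplicative approximation improves the exponent of $n$ in directed graphs at all.

\end{document}
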